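# Global robust Stackelberg controllability for the Navier–Stokes equations with arbitrary robustness parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust Stackelberg strategy for the Navier–Stokes system with the no-slip condition in a smooth bounded domain of dimension two or three. The follower and the disturbance range over balls of $L^2$ of any prescribed radius, the region of the leader meets the observation region, and the target of the follower decays fast enough at the final time. For every solenoidal initial velocity in $H^1_0$ and all positive values of the parameters in the cost, we construct a leader control for which the robust control problem has a unique saddle point and the corresponding velocity vanishes at the final time. The main step is to show that a localized open-loop force can make the $L^2$ gain from the disturbance to the velocity arbitrarily small on any given ball of disturbances.

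MSC 35Q30, 35Q93, 93B05, 93B36, 91A65

## 1. Introduction

In robust control, the controller plays against a disturbance which pays a price $\gamma^2$ for its energy. The smaller $\gamma$ is, the stronger the guarantee obtained. For a linear equation there is a critical price below which the cost is no longer concave in the disturbance, and an additional open-loop force cannot change it. We show that in the Navier–Stokes system a leader can lower this critical price at will, and still bring the fluid to rest.

Let $\Omega\subset\mathbb R^N$, $N=2$ or $3$, be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outward normal $n$. Let $\omega,\mathcal O,\mathcal O_d$ be nonempty open subsets of $\Omega$, and put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. We consider

$$
\begin{cases}
y_t-\Delta y+(y\cdot\nabla)y+\nabla p=h1_\omega+v\chi_{\mathcal O}+\psi,\qquad \nabla\cdot y=0&\text{in }Q,\\
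y=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=y_0\ \text{ in }\Omega .
\end{cases}\tag{1.1}
$$

Here $h$ is the leader, $v$ the follower and $\psi$ the disturbance. The function $\chi_{\mathcal O}$ takes values in $(0,1]$ on $\mathcal O$ and vanishes elsewhere. As usual, $H$ and $V$ are the closures in $L^2$ and $H^1$ of the space $C^\infty_{c,\sigma}(\Omega)$ of solenoidal test fields.

Without a leader, Bewley, Temam and Ziane [3] obtained saddle points for large penalization parameters, under a smallness condition if $N=3$. Hernández-Santamaría and de Teresa [10] added a leader with a null controllability objective for the heat equation. Our starting point is the paper of Montoya and de Teresa [19], who treat (1.1) for small $y_0$ and large parameters. Later works concern boundary controls [11], the Kuramoto–Sivashinsky equation [18] and stochastic equations [7]. To our knowledge, all these results require the disturbance to be expensive.

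Without follower and disturbance, the global controllability of (1.1) was recently proved by Huang, Liu and Zhuo [12] and by Liao, Lü, Wang and Zhang [16]; see also [13]. Their forces are designed for one known trajectory, whereas a saddle point involves all admissible disturbances at once. Disturbance rejection by feedback, for the Stokes system and locally for the planar Navier–Stokes system, is studied in [4].

### 1.1. The main problem

Given $\gamma,\ell,\mu>0$ and a target $y_d$, the secondary cost functional is

$$
J_r(\psi,v;h)=\frac\mu2\iint_{\mathcal O_d\times(0,T)}|y-y_d|^2+\frac{\ell^2}2\iint_{\mathcal O\times(0,T)}\chi_{\mathcal O}|v|^2-\frac{\gamma^2}2\iint_Q|\psi|^2 .
$$

For $R>0$, let $\mathcal A_R$ be the product of the closed balls of radius $R$ in $L^2(Q)^N$ and $L^2(\mathcal O\times(0,T))^N$.

**Definition 1.1.** A pair $(\bar\psi,\bar v)\in\mathcal A_R$ is a *saddle point* for the leader $h$ if
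$$J_r(\psi,\bar v;h)\le J_r(\bar\psi,\bar v;h)\le J_r(\bar\psi,v;h)\qquad\text{for all }(\psi,v)\in\mathcal A_R .$$

The leader faces two problems.

i) *First problem.* Ensure that a saddle point exists and is unique.

ii) *Second problem.* Ensure that $y(\cdot,T)=0$ at this saddle point.

Put $c=\gamma^{-2}-\ell^{-2}\chi_{\mathcal O}$, and let $Dz$ be the symmetric part of $\nabla z$. With $P$ the Leray projector and $A$ the Stokes operator, the optimality system reads

$$
\begin{cases}
y_t+Ay+P[(y\cdot\nabla)y]=P(h1_\omega+cz),& y(0)=y_0,\\
-z_t+Az-2P[(Dz)y]=\mu P[1_{\mathcal O_d}(y-y_d)],& z(T)=0 .
\end{cases}\tag{1.2}
$$

**Theorem 1.1.** *Assume that $\omega\cap\mathcal O_d\ne\emptyset$, and let $T,R,\gamma,\ell,\mu$ be arbitrary positive numbers. There is a function $\rho\ge1$, locally bounded on $[0,T)$ and blowing up at $T$, with the following property. For every $y_0\in V$ and every $y_d$ such that*
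$$\iint_{\mathcal O_d\times(0,T)}\rho^2|y_d|^2<+\infty ,$$
*there is a leader $h\in L^2(\omega\times(0,T))^N$ for which:*

1. *System (1.1) has a strong solution on $[0,T]$ for every $(\psi,v)\in\mathcal A_R$.*
2. *On $\mathcal A_R$, the functional $J_r$ is strictly concave in $\psi$ and strictly convex in $v$. It has a unique saddle point, which is interior and is given by $\bar\psi=\gamma^{-2}z$, $\bar v=-\ell^{-2}z|_{\mathcal O}$ for a solution $(y,z)$ of (1.2).*
3. *This solution satisfies $y(\cdot,T)=0$.*

The first problem is solved by means of the following result, which needs no geometric condition.

**Theorem 1.2.** *For all $T,R,\varepsilon>0$ there is $h\in C_c^\infty(\omega\times(0,T))^N$ with the following property. Whenever $\|y_0\|_V\le R$ and $\|f\|_{L^2(Q)}\le R$, system (1.1) with right-hand side $h+f$ has a strong solution $y[f]$ on $[0,T]$, and $\|y[f](T)\|_{L^4}\le\varepsilon$. For any two such disturbances $f,f'$ and the same $y_0$,*
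$$\|y[f]-y[f']\|_{L^2(Q)}\le\varepsilon\|f-f'\|_{L^2(Q)} .$$

**Remark 1.1.** Both theorems are false for the Stokes system, where neither $y[f]-y[f']$ nor the Hessian of $J_r$ depends on $h$.

**Remark 1.2.** For small $\gamma$, the bound on $\psi$ cannot be dropped. Let $u\in C^\infty_{c,\sigma}(\mathcal O_d)$ be a nonzero steady Euler flow (a circular flow if $N=2$; see [8] if $N=3$), and let $0\neq\theta\in C_c^\infty(T/2,T)$. Fix a strong path $y^\flat$ which starts at $y_0$ and vanishes for $t\ge T/2$. Given any $h$ and $v$, choose $\psi$ so that $y=y^\flat+\lambda\theta u$. Then
$$J_r=\tfrac12\lambda^2\big(\mu\|\theta u\|_{L^2(Q)}^2-\gamma^2\|\theta'u-\theta\Delta u\|_{L^2(Q)}^2\big)+O(\lambda).$$
Below a positive threshold for $\gamma$, the supremum over all $\psi\in L^2(Q)^N$ is therefore infinite for every leader.

The proof has two steps.

a) We construct short controls which erase the state without knowing it, and whose contribution to the cost is almost independent of that state. Repeating them makes the tracking term of $J_r$ almost constant on a *complex* ball of disturbances. Cauchy's inequalities then make its Hessian small.

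b) On a short final interval we control (1.2) exactly, for arbitrary $\gamma$ and $\ell$.

Step a) is a form of vibrational control [17]. It uses large fast flows, as do Coron's return method [5] and the method of Agrachev and Sarychev [1]. At the wall we use the steady streaming construction of [16].

Section 2 contains step a) and the proof of Theorem 1.2. Section 3 contains step b). Theorem 1.1 is proved in Section 4. Two technical lemmas are left to the Appendix.

## 2. The robust control problem

Shrinking $\omega$, we assume from now on that it is a ball with $\overline\omega\subset\mathcal O_d$. For Theorem 1.2 we take $\mathcal O_d=\Omega$.

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $(u,w)=\int_\Omega u\cdot w$ without conjugation, $Q_\tau=\Omega\times(0,\tau)$ and $d=\operatorname{dist}(\cdot,\Gamma)$. Further,
$$\nabla u=(\partial_ju_i),\quad \operatorname{curl}u=\nabla u-\nabla u^T,\quad u\odot w=u\otimes w+w\otimes u,$$
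$$[u,w]=(u\cdot\nabla)w-(w\cdot\nabla)u,\qquad \mathcal N(u)=u_t-\Delta u+(u\cdot\nabla)u .$$
Let $X=L^4_\sigma(\Omega)$ and $\mathcal U=H\cap C^\infty(\overline\Omega)^N$. For a ball $B\subset\omega$ put $\mathcal W_B=PC_c^\infty(B)^N$, and let $\mathcal W=\mathcal W_\omega$.

The data $y_0$ and $f$ may be complex. In this section the controls are real. For real $U\in C_c^\infty(0,\tau;\mathcal U)$ we consider

$$
w_t+Aw+P\operatorname{div}(w\otimes w+U\odot w)=P(f+h-\mathcal N(U)),\quad w(0)=y_0,\qquad y=U+w. \tag{2.1}
$$

This is the Navier–Stokes system with the slip $y=U$ on $\Gamma$. For $U=0$ it is (1.1), with $f=\psi+v\chi_{\mathcal O}$. A solution means a mild solution $w\in C([0,\tau];X)$. For $U=0$ and real data with $y_0\in V$, it is strong and coincides with every Leray–Hopf solution.

The $L^p$ theory of the Stokes semigroup [9] gives, for bounded $t$,

$$
\|e^{-tA}w\|_4\le C\|w\|_4,\quad \|e^{-tA}Pg\|_4\le Ct^{-3/8}\|g\|_2,\quad \|e^{-tA}P\operatorname{div}G\|_4\le Ct^{-7/8}\|G\|_2. \tag{2.2}
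$$

We use two standard consequences of this theory.

**(S1)** Let $U=h=0$, and let $y_0,f$ be bounded in $X$ and $L^2$. The solutions exist on a common interval, are Lipschitz in $y_0$, and satisfy $\|y(t)-e^{-tA}y_0\|_4\le Ct^{1/8}$. If $y_0$ stays in a compact set, so do their values.

**(S2)** Equation (2.1) is equivalent to $w=a-\mathsf G(w\otimes w+U\odot w)$ in $L^6(Q_\tau)$. Here $a$ is the linear part, which depends compactly on $f$, and the Duhamel operator $\mathsf G$ maps $L^3(Q_\tau)$ into $L^6(Q_\tau)\cap C([0,\tau];X)$. The linearized equation is of Volterra type, so it is uniquely solvable. By the implicit function theorem, a solution persists and varies continuously under small changes of $a,U$ in $L^6$ and of $\mathsf G$ in $\mathcal L(L^3,L^6)$. In particular, it is holomorphic in $(y_0,f)$ and sequentially continuous for weak convergence of $f$.

Let $F:X\to X$ and $q:X\to\mathbb C$ be continuous, $\mathcal K\subset X$ compact, and $R,\tau>0$. Define

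$$
\mathcal V(U)=\inf_{h,Y,j_0}\ \sup_{y_0\in\mathcal K,\ \|f\|_{L^2}\le R}\Big(\|y(\tau)-F(y_0)\|_4+\|y-Y\|_{L^2(Q_\tau)}+\Big|\frac12\int_0^\tau\!\!\int_{\mathcal O_d}y\cdot y-j_0-q(y_0)\Big|\Big).
$$

The infimum is over $h\in C_c^\infty(\omega\times(0,\tau))^N$, $Y\in L^2(Q_\tau)^N$ and constants $j_0$. The supremum is $+\infty$ if one of the solutions of (2.1) fails to exist.

**Definition 2.1.** The map $(w,j)\mapsto(F(w),j+q(w))$ is *realizable* if for all $\mathcal K,R,\varepsilon$ there is $\tau<\varepsilon$ for which $\mathcal V(0)<\varepsilon$.

By (S2) and compactness, a control which works on $\mathcal K$ also works on a neighbourhood of $\mathcal K$. Hence realizable maps can be composed: one chooses the second control first, and then the first one accurately enough. They are also closed under uniform convergence on compact sets. Our aim is the following.

**Proposition 2.1.** *The map $(w,j)\mapsto(0,j)$ is realizable.*

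### 2.1. Linear problem

In this subsection the spaces are real. For $W\in\mathcal U$ put $L_Ww=P\operatorname{div}(W\odot w)$. On $\mathcal U$ we have

$$
\begin{aligned}
L_Ww&=[W,w]+2P[(w\cdot\nabla)W]=P[(\operatorname{curl}w)W+(\operatorname{curl}W)w],\\
L_W^*\varphi&=-2P[(D\varphi)W]=-[W,\varphi]-P[(\operatorname{curl}W)\varphi].
\end{aligned}\tag{2.3}
$$

The operator $-[W,\cdot]$ generates the push-forward by the flow of $W$. Hence $L_W$ and $L_W^*$ generate strongly continuous groups on every $L^p_\sigma\cap W^{k,p}$, $1<p<\infty$.

To keep track of the cost, we define on $\mathbb X=X\times\mathbb R$
$$\mathbb L_W(w,j)=\big(L_Ww,\,-(1_{\mathcal O_d}W,w)\big).$$
Let $\mathbb G$ be the group generated by the operators $e^{\mathbb L_W}$, $W\in\mathcal W$. Its closure $\mathbb S$ in $\mathcal L(\mathbb X)$, for uniform convergence on compact sets, is a semigroup.

Let $\mathcal R=\{\varrho\in\mathcal U:D\varrho=0\}$ be the space of rigid motions tangent to $\Gamma$. It is trivial unless $\Omega$ has a continuous rotational symmetry. Let $\Pi$ be the $L^2$-orthogonal projection onto $\mathcal R$, and $X_0=X\cap\ker\Pi$. Since $L_W^*\varrho=0$ for $\varrho\in\mathcal R$, the elements of $\mathbb S$ preserve $\Pi w$. We show that everything else can be erased.

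**Proposition 2.2.** *The map $(w,j)\mapsto(\Pi w,j)$ belongs to $\mathbb S$.*

For Galerkin truncations on the two-dimensional torus, the Lie algebra generated by such linearized operators is computed in [2]. Our argument uses instead the pressure interaction between distant wave packets. Extracting finite-rank elements by spectral projections is a classical device [24].

*Proof.* Let
$$\mathfrak n=\{K\in\mathcal L(\mathbb X):e^{tK}\in\mathbb S\text{ for all }t\in\mathbb R\}.$$
By the product formulas for sums and commutators, $\mathfrak n$ is a norm-closed Lie algebra. It is stable under conjugation by $\mathbb G$. Its elements annihilate $(0,1)$ and have range in $X_0\times\mathbb R$. For a vector $a$ and a functional $b$, we denote by $a\otimes b$ the operator $\langle\cdot,b\rangle a$.

**Step 1. Compact elements.** Let $u,v\in C^\infty_{c,\sigma}(\omega)$ have disjoint supports, and let $G$ be the Neumann function of $\Delta$. Near $\operatorname{supp}u$ we have $L_vw=-\nabla p$, and

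$$
L_uL_vw=-P[(u\cdot\nabla)\nabla p+(\nabla p\cdot\nabla)u],\qquad p(x)=2\sum_{k,l}\int\partial_{x'_k}\partial_{x'_l}G(x,x')\,v_kw_l\,dx'. \tag{2.4}
$$

Thus $[L_u,L_v]$ has a smooth kernel, and $K=[\mathbb L_u,\mathbb L_v]$ is compact. On smooth vectors, and so everywhere,
$$e^{s\mathbb L_u}e^{s\mathbb L_v}-e^{s\mathbb L_v}e^{s\mathbb L_u}=\int_0^s\!\!\int_0^s e^{a\mathbb L_u}e^{b\mathbb L_v}Ke^{(s-b)\mathbb L_v}e^{(s-a)\mathbb L_u}\,db\,da .$$
The groups and their adjoints are strongly continuous and $K$ is compact. Therefore
$$e^{s\mathbb L_u}e^{s\mathbb L_v}e^{-s\mathbb L_u}e^{-s\mathbb L_v}=I+s^2K+o(s^2)$$
in norm. Taking powers, and exchanging $u$ and $v$, we obtain $K\in\mathfrak n$.

**Step 2. Four wave packets.** Let $(\mathbf e_i)$ be the canonical basis of $\mathbb R^N$. Fix $x^1\in\omega$, and for small $r$ consider the square with vertices
$$x^1,\quad x^2=x^1+r\mathbf e_1,\quad x^3=x^2+r\mathbf e_2,\quad x^4=x^1+r\mathbf e_2 .$$
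Put $\chi_i=r^{-N}\chi((x-x^i)/r^2)$, where $\chi$ is a test function with $\int\chi^2=2$. For large $\lambda$, stream functions give orthonormal fields $g_i\in C^\infty_{c,\sigma}(\omega)$ with disjoint supports and leading terms
$$\chi_i\cos(\lambda x_2)\mathbf e_1\quad(i=1,3),\qquad \chi_i\cos(\lambda x_1)\mathbf e_2\quad(i=2,4).$$

Take $v=g_1$, and let $u$ have leading term $\chi_2\sin(\lambda x_1)\mathbf e_2$. Let $\mathsf T_{jkl}$ be the third derivatives at $\mathbf e_1$ of the fundamental solution of $\Delta$. Then $\mathsf T_{111}\ne0$, and by parity $\mathsf T_{11l}=\mathsf T_{22l}=0$ for $l\ne1$. For $x\in\operatorname{supp}u$ and $x'\in\operatorname{supp}v$,
$$\partial_{x_j}\partial_{x'_k}\partial_{x'_l}G=r^{-N-1}(\mathsf T_{jkl}+O(r)).$$
The only term of order $\lambda$ in (2.4) is $\partial_1p\,\partial_1u$. Hence, in $\mathcal L(H)$,
$$r^{N+1}\lambda^{-1}L_uL_v=-2\mathsf T_{111}\,g_2\otimes g_1+O(r)+O_r(\lambda^{-1}).$$

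In the reverse product, the corresponding coefficient is $\mathsf T_{221}\int u_2w_1$. This is $O_r(\lambda^{-1})\|w\|_2$, because $\chi_2\sin(\lambda x_1)\mathbf e_1$ is a gradient up to $O_r(\lambda^{-1})$. So, choosing $r$ small and then $\lambda$ large, a multiple of $[L_u,L_v]$ is as close as we wish to $g_2\otimes g_1$.

The same computation on the other three sides gives $g_3\otimes g_2$, $g_4\otimes g_3$ and $g_1\otimes g_4$. These four matrix units generate $\mathfrak{sl}_4(\mathbb R)$. Thus there is $M\in\mathfrak n$ whose first component has a smooth kernel and is as close as we wish in $\mathcal L(H)$ to
$$3g_1\otimes g_1-g_2\otimes g_2-g_3\otimes g_3-g_4\otimes g_4 .$$

The nonzero spectrum of $M$ is that of its first component on $H$. So $M$ has a simple real eigenvalue near $3$, and the rest of its spectrum is near $\{0,-1\}$. Let $\mathsf p=\mathsf e\otimes e_*$ be the spectral projection for the simple eigenvalue, with $\mathsf e=(e,j_e)$ and $(e,e_*)=1$. The fields $e,e_*$ belong to $\mathcal U$ and are close to $g_1$ in $H$. Since $g_1$ is almost orthogonal to the rigid motions, neither $e$ nor $De_*$ vanishes identically in $\omega$.

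**Step 3. Elements of rank one.** The operator $\operatorname{ad}M$ preserves the four blocks into which $\mathsf p$ divides $\mathcal L(\mathbb X)$. Its spectrum is near $\{-3,-4\}$ on one off-diagonal block, near $\{3,4\}$ on the other, and near $\{0,\pm1\}$ on the diagonal blocks. By Runge's theorem, the projections onto the off-diagonal blocks are norm limits of polynomials in $\operatorname{ad}M$. Hence $(I-\mathsf p)K\mathsf p$ and $\mathsf pK(I-\mathsf p)$ belong to $\mathfrak n$ whenever $K$ does.

It follows that
$$E:=\{K\mathsf e:K\in\mathfrak n\}=\mathbb R\mathsf e\oplus\{a:\langle a,e_*\rangle=0,\ a\otimes e_*\in\mathfrak n\}$$
is closed, and similarly for $E_*:=\{K^*e_*:K\in\mathfrak n\}\subset X^*$. For $a,b$ in the second summands of $E,E_*$ we have $[a\otimes e_*,\mathsf e\otimes b]=a\otimes b-\langle a,b\rangle\mathsf p$. By bilinearity,

$$a\otimes b-\langle a,b\rangle\mathsf p\in\mathfrak n\qquad\text{for all }a\in E,\ b\in E_* .\tag{2.5}$$

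The identity $[K,a\otimes e_*]\mathsf e=Ka-\langle K\mathsf e,e_*\rangle a$ shows that $E$ is invariant under $\mathfrak n$. We claim that it is invariant under $\mathbb G$.

The pairing of $E$ and $E_*$ has rank at least two, since both spaces contain elements with first components close to $g_1$ and to $g_2$. Given $a\in E$, we can thus choose $b\in E_*$ and $a'\in E$ with $\langle a,b\rangle=0\ne\langle a',b\rangle$. For $g=e^{t\mathbb L_W}$,
$$\langle g^{-1}a',b\rangle\,ga=g(a\otimes b)g^{-1}a'\in E .$$
So $ga\in E$ for small $t$. The set of $t$ for which $e^{t\mathbb L_W}a\in E$ is therefore open and closed, which proves the claim. In the same way, $E_*$ is invariant under the groups $e^{tL_W^*}$.

**Step 4. $E=X_0\times\mathbb R$.** Let $a\perp\xi$ be unit vectors and $\chi\in C_c^\infty(\omega)$. Consider the complex solenoidal field
$$u=(i\lambda)^{-1}\operatorname{div}\big((a\otimes\xi-\xi\otimes a)\chi e^{i\lambda\xi\cdot x}\big)=(\chi a+O(\lambda^{-1}))e^{i\lambda\xi\cdot x}.$$
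For $w\in\mathcal U$, the WKB expansion of the Neumann problem defining $P$ gives $L_uw=e^{i\lambda\xi\cdot x}(i\lambda(\xi\cdot w)\chi a+r_\lambda)$, with $r_\lambda$ bounded in $C^1(\overline\Omega)$. Since $\omega\subset\mathcal O_d$, we obtain in $\mathbb X$

$$
\lambda^{-1}\operatorname{Im}\mathbb L_{\bar u}\mathbb L_u(w,j)\longrightarrow\Big(2P\operatorname{div}\sigma,\,-\int\operatorname{tr}\sigma\Big),\qquad\sigma=\chi^2(\xi\cdot w)\,a\otimes a. \tag{2.6}
$$

For $(w,j)=\mathsf e$ these vectors belong to $E$. Choose $x_0\in\omega$ with $e(x_0)\ne0$. Finitely many tensors $a\otimes a$, with $a$ not parallel to $e(x_0)$, span the symmetric matrices. For each of them there is $\xi\perp a$ with $\xi\cdot e\ne0$ on a small ball $B\ni x_0$. Every test function is a difference of squares of test functions. Hence the limit in (2.6) belongs to $E$ for every symmetric $\sigma\in C_c^\infty(B)$.

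Taking $\sigma$ scalar gives $(0,1)\in E$. Thus $E=E'\times\mathbb R$, where $E'\subset X_0$ contains all the fields $W'=P\operatorname{div}\sigma$.

Let $\varphi\in X^*$ annihilate $E'$. Then $D\varphi=0$ in $B$, so $\varphi$ agrees in $B$ with a rigid motion $\varrho$ of $\mathbb R^N$. For $W\in\mathcal W_B$ we have $L_WW'=Pk\in E'$, where
$$k=\operatorname{div}(W\odot W')-\nabla(W\cdot W')=(\operatorname{curl}W)W'+(\operatorname{curl}W')W$$
is supported in $B$. Therefore
$$0=\int_\Omega k\cdot\varrho=-\int_\Gamma(W\cdot W')\,\varrho\cdot n .$$
By Lemma 6.1(a), $\int_\Gamma|\nabla_\Gamma p|^2\varrho\cdot n=0$ for all smooth $p$ with $\int_\Gamma pn=0$. Every small patch of $\Gamma$ supports a nonzero such $p$. Hence $\varrho\cdot n=0$, that is, $\varrho\in\mathcal R$.

Replace $\varphi$ by $\varphi-\varrho$, so that $\varphi=0$ in $B$. For $W\in\mathcal W_B$, the field $e^{tL_W^*}\varphi$ also annihilates $E'$. It thus equals $\varrho(t)+\tilde\varphi(t)$, with $\varrho(t)\in\mathcal R$ and $\tilde\varphi(t)=0$ in $B$. By (2.3),
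$$\varrho'+\tilde\varphi_t+[W,\tilde\varphi]=0$$
in distributions. Restriction to $B$ gives $\varrho'=0$, so $\varrho\equiv0$. Consequently, the annihilators of $E'$ which vanish in $B$ form a space invariant under push-forward by the flows of $\mathcal W_B$. By Lemma 6.1(b) this space is trivial. Hence $E'=X_0$.

**Step 5. $E_*=X^*$.** By (2.3), $\lambda^{-1}L_u^*L_{\bar u}^*e_*$ is bounded in $X^*$. By (2.6), its imaginary part converges weakly to $-2P[\chi^2((De_*)a\cdot a)\,\xi]$, which therefore lies in $E_*$. At a point of $\omega$ where $De_*\ne0$, the vectors $\xi$ orthogonal to some $a$ with $(De_*)a\cdot a\ne0$ span $\mathbb R^N$. So $\mathcal W_{B'}\subset E_*$ for some ball $B'$.

The annihilator of $E_*$ in $X$ is invariant under $e^{tL_W}$, and its elements $w$ vanish in $B'$. For $W\in\mathcal W_{B'}$ the term $(\operatorname{curl}W)w$ in (2.3) is then zero, so $\operatorname{curl}w$ is transported as a two-form by the flow of $W$. Lemma 6.1(b) gives $\operatorname{curl}w=0$ in $\Omega$. Thus $w$ is harmonic and vanishes in $B'$, so $w=0$.

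**Step 6. Conclusion.** By (2.5), $\mathbb S$ contains the maps $(w,j)\mapsto(Sw,j)$ for all transvections $S=I+a\otimes b$ with $a\in X_0$, $b\in X^*$, $\langle a,b\rangle=0$. Their products give every $S=I+K$ with $K$ of finite rank, $K(X)\subset X_0$ and $\det S=1$.

Fix a compact set. The space $X$ is complemented in $L^4$, so there is a finite-rank operator $J$ close to $I$ on this set. Then $S=I-t(I-\Pi)J$ is close to $\Pi$ there if $t$ is near $1$, and we can choose $t$ so that $\det S\ne0$.

To correct the determinant, multiply $S$ by $I+((\det S)^{-1}-1)u_k\otimes u_k$. Here $u_k=k^{N/2}u(k(x-x_0))$, and $u$ is a solenoidal test field with unit $L^2$ norm and zero angular momentum. We have $u_k\in X_0$, and $u_k\otimes u_k\to0$ uniformly on compact subsets of $X$. This proves the proposition. ∎

### 2.2. Nonlinear problem

The fields of $\mathcal W$ do not vanish on $\Gamma$. The next lemma shows that the leader may nevertheless use them. The waves and the algebra in its Step 4 follow [16]. We replace the energy estimate of that paper by an argument with half a time derivative, in the spirit of [15], which is uniform in the disturbance and applies to complex data.

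**Lemma 2.1.** *For all $F,q,\mathcal K,R,\tau$, all $W\in\mathcal W$ and all real $\theta\in C_c^\infty(0,\tau)$, we have $\mathcal V(0)\le\mathcal V(\theta^2W)$.*

*Proof.* **Step 1. A uniformly invertible operator.** Let
$$\mathcal X_p=H^{1/2,p}(\mathbb R;L^p_\sigma)\cap L^p(\mathbb R;W^{1,p}_0).$$
This is the domain of $(\pm\partial_t+A)^{1/2}$ in $L^p(\mathbb R;L^p_\sigma)$; see [9] and [22, Section 4.5]. Hence $\partial_t+A$ is an isomorphism from $\mathcal X_3$ onto $\mathcal X_{3/2}^*$. By the parabolic Sobolev embedding, $\mathcal X_3\to L^6(Q_\tau)$ is compact and $L^2(Q_\tau)\subset\mathcal X_{3/2}^*$.

Put $\vartheta=t/\delta^2$, and let $J_\delta$ be a smooth cutoff to time frequencies below $\delta^{-2}/3$. Then $\|(I-J_\delta)u\|_{L^p}\le C\delta\|u\|_{H^{1/2,p}}$, while a product of two truncated functions is orthogonal to $\cos\vartheta$. Consequently

$$\Big|\delta^{-1}\!\int\cos\vartheta\,(u,g)\,dt\Big|\le C\|u\|_{H^{1/2,p}(L^p)}\|g\|_{H^{1/2,p'}(L^{p'})}. \tag{2.7}$$

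For $Z\in\mathcal W$ we can likewise write
$$(L_Zw,\varphi)-(L_ZJ_\delta w,J_\delta\varphi)=(L_Zw,(I-J_\delta)\varphi)+((I-J_\delta)w,L_Z^*J_\delta\varphi).$$
Applied to $\theta w$, this shows that $\delta^{-1}\theta\cos\vartheta\,L_Z$ has norm at most $C_\theta\|Z\|_{C^1}$ from $\mathcal X_3$ to $\mathcal X_{3/2}^*$.

Let $S$ and $Y_\delta=\delta^{-1}\theta\cos\vartheta\,Z+G_\delta+\Lambda_\delta$ be as in Lemma 6.2, and put $T_\delta w=P\operatorname{div}(Y_\delta\odot w)$. Hardy's inequality bounds the contribution of $\Lambda_\delta$ by $C\|d\Lambda_\delta\|_\infty$. Thus $\|T_\delta\|\le C_\theta\|Z\|_{C^3}+O(\delta)$.

In Steps 2 and 3 we assume that $\|Z\|_{C^3}$ is below a threshold depending only on $\Omega$ and $\theta$. Then $\mathcal D_\delta=\partial_t+A+T_\delta$ is uniformly invertible for small $\delta$. Its inverse is causal, being given by a Neumann series.

**Step 2. The limit $\delta\to0$.** Suppose that
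$$\mathcal D_\delta w_\delta=P(g_\delta+\delta^{-1}\theta\cos\vartheta\,F_\delta),$$
where $g_\delta\rightharpoonup g$ in $L^2(Q_\tau)+L^3(0,\tau;W^{-1,3})$, and $F_\delta$ converges in $C^1$ for $t$ near $\operatorname{supp}\theta$. We claim that $w_\delta\to(\partial_t+A)^{-1}Pg$ in $L^6(Q_\tau)$ and that

$$\delta^{-1}\!\int\theta\cos\vartheta\,(w_\delta,\varphi)\,dt\to0\qquad\text{for all }\varphi\in C^1([0,\tau];L^{3/2}). \tag{2.8}$$

By (2.7), $w_\delta$ is bounded in $\mathcal X_3$, so we may assume that it converges in $L^6(Q_\tau)$. Let $\varphi$ be smooth, solenoidal and compactly supported in $x$. Testing the equation with $\delta\theta\sin\vartheta\,\varphi$ gives
$$\delta^{-1}\!\int\theta\cos\vartheta\,(w_\delta,\varphi)=\int\theta^2\sin\vartheta\cos\vartheta\,\big[(w_\delta,L_Z^*\varphi)-(F_\delta,\varphi)\big]+O(\delta).$$
The right-hand side tends to zero by the Riemann–Lebesgue lemma. The general case of (2.8) follows from (2.7) by density, after replacing $\varphi$ by $P\varphi$.

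Now apply (2.8) to $L_Z^*\varphi$. Since $G_\delta\rightharpoonup0$, and $\Lambda_\delta\to0$ uniformly away from $\Gamma$, we obtain $\langle T_\delta w_\delta,\varphi\rangle\to0$ for solenoidal test fields. This identifies the limit and proves the claim.

Applying the claim to weakly convergent sequences in $L^3$ shows that $\mathsf G_\delta=\mathcal D_\delta^{-1}P\operatorname{div}$ converges to $\mathsf G$ in the norm of $\mathcal L(L^3(Q_\tau),L^6(Q_\tau))$.

**Step 3. One wave.** Let $U$ be arbitrary and $U'=U+\theta^2S$. We prove that $\mathcal V(U)\le\mathcal V(U')$.

Take $(h,Y,j_0)$ for which the supremum defining $\mathcal V(U')$ is finite. In the system with slip $U$, use the control $h+k_\delta$, with $k_\delta$ from Lemma 6.2(c). We look for the solution in the form $y_\delta=U'+Y_\delta+w_\delta$. By Lemma 6.2(a), $w_\delta$ must vanish on $\Gamma$. Its equation is
$$
\begin{aligned}
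\mathcal D_\delta w_\delta={}&P\big[f+h-\mathcal N(U')-\operatorname{div}(w_\delta\otimes w_\delta+U'\odot w_\delta)\big]\\
&-P\big[\delta^{-1}\theta\cos\vartheta\,(\operatorname{curl}U')Z+(\operatorname{curl}U')G_\delta+r_\delta\big].
\end{aligned}
$$
By Hardy's inequality, $r_\delta\to0$ in $L^3(0,\tau;W^{-1,3})$.

Consider any sequence $\delta\to0$, with data $y_{0,\delta}\to y_0$ in $\mathcal K$ and $f_\delta\rightharpoonup f$. Subtract $e^{-tA}y_{0,\delta}$, which converges in every $C^k$ for $t$ near $\operatorname{supp}\theta$. The resulting source $T_\delta e^{-tA}y_{0,\delta}$ is of the type treated in Step 2, with $g=0$. The equation thus becomes
$$w_\delta=a_\delta-\mathsf G_\delta(w_\delta\otimes w_\delta+U'\odot w_\delta),$$
where $a_\delta$ converges in $L^6$ to the linear part of the system with slip $U'$. By (S2), $w_\delta$ exists for small $\delta$ and converges in $L^6(Q_\tau)$ to the solution $w$ of that system. Near $t=\tau$ the oscillating terms are absent, so Duhamel's formula gives $w_\delta(\tau)\to w(\tau)$ in $X$.

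Moreover, $\int_0^\tau\!\int_{\mathcal O_d}Y_\delta\cdot w_\delta\to0$. For the first term of $Y_\delta$ this follows from (2.8) with $\varphi=1_{\mathcal O_d}Z$. For $G_\delta$ it follows from weak convergence, and for $\Lambda_\delta$ from Hardy's inequality. Hence, with $y=U'+w$,
$$\int_0^\tau\!\!\int_{\mathcal O_d}y_\delta\cdot y_\delta=\int_0^\tau\!\!\int_{\mathcal O_d}y\cdot y+\int_0^\tau\!\!\int_{\mathcal O_d}Y_\delta\cdot(Y_\delta+2U')+o(1).$$
The last integral does not depend on the data, so it can be included in $j_0$. We also replace $Y$ by $Y+Y_\delta$. Since the sequence of data was arbitrary, $\mathcal V(U)\le\mathcal V(U')$.

**Step 4. Many waves.** Let $\mathcal C$ be the set of $S\in\mathcal U$ such that $\mathcal V(U)\le\mathcal V(U+\theta^2S)$ for all $U$. It is closed under sums and, by (S2), under limits in $C^2$. It contains every $S$ with trace $\mathfrak s(Z|_\Gamma)$, $Z\in\mathcal W$, where $\mathfrak s$ is the quadratic map (6.1). To see this, apply Step 3 $k$ times to $Z/\sqrt k$ and $S/k$, with $k$ large.

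Write $W|_\Gamma=\nabla_\Gamma p_0$, and choose a constant $C$ so that $\phi=C+8p_0/(N-5)>0$. By Nash's embedding theorem [20], there are finitely many smooth functions $p_i$ on $\Gamma$ with $\sum_i\nabla_\Gamma p_i\otimes\nabla_\Gamma p_i=\phi\,\mathrm{Id}_{T\Gamma}$. Taking the trace and the divergence of this identity, we find
$$\sum_i\mathfrak s(\nabla_\Gamma p_i)=\frac{N-5}8\nabla_\Gamma\phi=W|_\Gamma .$$
By Lemma 6.1(a), each $\nabla_\Gamma p_i$ is a $C^\infty$ limit of traces of elements of $\mathcal W$. Using the continuous extension operator described in the Appendix, we see that $W$ is a $C^2$ limit of elements of $\mathcal C$. So $W\in\mathcal C$. ∎

**Lemma 2.2.** *The complexification of every element of $\mathbb S$ is realizable.*

*Proof.* It suffices to treat $e^{-\mathbb L_W}$. Let $\beta$ be the square of a function in $C_c^\infty(0,1)$, with $\int\beta=1$, and put $b(s)=\int_0^s\beta$. Take $U=\tau^{-1}\beta(t/\tau)W$. Up to a gradient, $\mathcal N(U)$ is compactly supported in $\omega$, and we choose $h$ to cancel it. Then
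$$w_t+Aw+\tau^{-1}\beta(t/\tau)L_Ww=Pf-P\operatorname{div}(w\otimes w).$$
We show that the evolution operator $S_\tau(t,t')$ of the left-hand side satisfies (2.2) uniformly in $\tau$.

Put $\mathcal T=[W,\cdot]$. Since $\mathcal T\nabla p=\nabla(W\cdot\nabla p)-2(DW)\nabla p$, the operator $\mathcal TP-P\mathcal T$ is bounded on $L^p$. Hence $[A,\mathcal T]$ is bounded from $D(A)$ to $L^p_\sigma$. The operators $A(s)=e^{b(s)\mathcal T}Ae^{-b(s)\mathcal T}$ therefore have the same domain, are uniformly sectorial, and are Lipschitz in $s$ with values in $\mathcal L(D(A),L^p_\sigma)$.

In the time $s=t/\tau$, after conjugation by $e^{b(s)\mathcal T}$, the linear equation becomes
$$u_s+\tau A(s)u+C(s)u=0,$$
where $C(s)$ is bounded and independent of $\tau$. The Sobolevskii–Tanabe theorem [21, Theorem 5.6.1] applies to $I+\tau A(s)$ with constants independent of $\tau$. So the evolution operator $S^0$ of $\tau A(s)$ satisfies
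$$\|S^0(s,s')\|+\tau(s-s')\|AS^0(s,s')\|\le C.$$
Differentiating in $s'$ gives $S^0(s,s')u-u=O(\tau)$ for $u\in D(A)$.

Interpolation and Duhamel's formula for the term $C(s)$ now yield, for $0\le\alpha<1$ and $1<p<\infty$,
$$\|S_\tau(t,t')\|_{L^p\to W^{2\alpha,p}}\le C(t-t')^{-\alpha}.$$
They also show that $S_\tau(\tau s,0)\to e^{-b(s)L_W}$ strongly, uniformly in $s$. By (2.3) the adjoint equation has the same form. Its estimates with $p=4/3$ and $\alpha=3/8,\,7/8$ give (2.2) by Sobolev embedding and duality.

As in (S1), the solution exists for small $\tau$, and $w(\tau s)\to e^{-b(s)L_W}y_0$ in $X$, uniformly in $s$, $y_0\in\mathcal K$ and $f$. Thus $\|y-U\|_{L^2(Q_\tau)}\to0$ and
$$\frac12\int_0^\tau\!\!\int_{\mathcal O_d}(y\cdot y-U\cdot U)\to\int_0^1(1_{\mathcal O_d}W,e^{-sL_W}y_0)\,ds .$$
This says that $\mathcal V(U)\to0$ for the map $e^{-\mathbb L_W}$. Lemma 2.1 concludes the proof. ∎

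*Proof of Proposition 2.1.* By Proposition 2.2 and Lemma 2.2, $(w,j)\mapsto(\Pi w,j)$ is realizable. If $\mathcal R\ne\{0\}$, we remove the remaining rotation by friction at the wall.

Let $(\varrho_i)$ be a real orthonormal basis of eigenvectors of $I-\Pi e^{-\sigma A}$ on $\mathcal R$, with eigenvalues $a_i\in(0,1)$. No nonzero rigid motion belongs to $V$. Hence $\sigma^{-1}(\varrho-e^{-\sigma A}\varrho,\varrho)$ increases to $+\infty$ as $\sigma\downarrow0$, for each real unit vector $\varrho\in\mathcal R$. By Dini's theorem, $\min_ia_i/\sigma\to\infty$. Also,
$$\int_0^\sigma\|\nabla e^{-tA}\varrho_i\|_2^2\,dt=\tfrac12(\varrho_i-e^{-2\sigma A}\varrho_i,\varrho_i)\le a_i .$$

Consider a solution with $h=0$ starting in a bounded subset of the complexification of $\mathcal R$. Duhamel's formula and (S1) give
$$|(y(\sigma),\varrho_i)|\le(1-a_i)|(y(0),\varrho_i)|+C\sqrt{\sigma a_i}+\int_0^\sigma\|f\|_2\,dt .$$
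Now alternate $\Pi$ with $k$ such evolutions of length $\sigma=t_0/k$, beginning and ending with $\Pi$. For small $t_0$ and large $k$, the states stay in a fixed bounded set, by induction. The final coordinates are at most
$$Ce^{-t_0a_i/\sigma}+C\sqrt{\sigma/a_i}+R\sqrt{t_0}.$$
On the union of these $k$ intervals, the $L^2$ norm of $y$ is $O(\sqrt{t_0})$. All these quantities are as small as we wish if we choose first $t_0$ and then $k$.

By (S1), the states lie in compact sets. We can thus replace each $\Pi$ by a control realizing it, choosing the accuracies from the last one to the first. ∎

**Proposition 2.3.** *Let $\mathcal K\subset X$ be compact and $T,R,\varepsilon>0$. There are $h\in C_c^\infty(\omega\times(0,T))^N$, $Y\in L^2(Q)^N$ and a constant $j_0$ such that, for all $y_0\in\mathcal K$ and all complex $f$ with $\|f\|_{L^2(Q)}\le R$, the solution of (2.1) with $U=0$ exists on $[0,T]$ and*
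$$\|y(T)\|_4+\|y-Y\|_{L^2(Q)}+\Big|\frac12\int_0^T\!\!\int_{\mathcal O_d}y\cdot y-j_0\Big|\le\varepsilon .$$

*Proof.* Divide $[0,T]$ into $k$ intervals of small length $\sigma$. By (S1), the solutions with $h=0$ starting from $0$ stay, up to time $\sigma$, in a compact set $\mathcal K'$ contained in the ball of radius $C\sigma^{1/8}$.

At the beginning of each interval, apply a control given by Proposition 2.1 for the set $\mathcal K\cup\mathcal K'$. Take $h=0$ on the rest of the interval. Choose these controls from the last to the first. Each accuracy is taken below $\sigma/k$, and so small that the state at the end of the interval lies in the neighbourhood of $\mathcal K'$ where the next control works.

The controlled parts contribute at most $\sigma$ to the last two terms. On the other parts $\|y\|_4\le C\sigma^{1/8}$, and there we take $Y=0$. It remains to choose $\sigma$ small. ∎

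*Proof of Theorem 1.2.* Closed balls of $V$ are compact in $X$. Apply Proposition 2.3 with radius $R+1$. The map $f\mapsto y[f]-Y$ is holomorphic and bounded by $\varepsilon$ on the complex ball of that radius. By Cauchy's inequality, its derivative has norm at most $\varepsilon$ on the ball of radius $R$. ∎

## 3. Controllability

We now control (1.2) on a short interval, translated to $(0,\tau)$. We assume that $\mu\|c\|_\infty\tau^2\le1/2$. Let $\mathcal E=H^1(0,\tau;H)\cap L^2(0,\tau;D(A))$, and fix balls $B\Subset B_1\Subset\omega$.

**Proposition 3.1.** *For every $\varepsilon_1>0$ there are $r>0$ and a continuous function $\rho_\tau\ge1$ on $[0,\tau)$ with the following property. Let $y_d$ be real with $\|\rho_\tau y_d\|_{L^2}\le1$. For each $y_*\in X$ with $\|y_*\|_4<r$, there are a control $h$ and a solution $(y,z)\in C([0,\tau];X)\times\mathcal E$ of (1.2) on $(0,\tau)$ such that*
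$$y(0)=y_*,\qquad y(\tau)=0,\qquad\|h\|_{L^2}+\|z\|_{\mathcal E}\le\varepsilon_1 .$$
*They depend holomorphically on $y_*$, and are real if $y_*$ is real.*

We first allow a second, fictitious control in the equation for $z$, and then produce it through the term $(Dz)y$. Fictitious controls are eliminated algebraically in [6], and through the mean of quadratic oscillations in [13].

### 3.1. Carleman inequalities

We use the Carleman inequality of Imanuvilov, Puel and Yamamoto for the Stokes system [14], in the form given by Puel [23]. The statement below is obtained from it by fixing the second large parameter and discarding the terms with derivatives.

**Lemma 3.1.** *Let $I$ be a bounded interval and $\eta>0$. Let $l$ be smooth, positive in $I$, symmetric about its midpoint and equal to the distance to $\partial I$ near $\partial I$. There are a positive function $\beta\in C^2(\overline\Omega)$ with $\max\beta\le(1+\eta)\min\beta$, and constants $C,s_0$, such that*
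$$s^2\iint_{\Omega\times I}e^{-2s\beta/l^4}|u|^2\le C\iint_{\Omega\times I}e^{-2s\beta/l^4}|g|^2+Cs^3\iint_{B\times I}l^{-12}e^{-2s\beta/l^4}|u|^2$$
*for all $s\ge s_0$, all $g\in L^2(\Omega\times I)^N$ and all strong solutions of $\pm u_t+Au=Pg$.*

The linear part of (1.2) and its adjoint are
$$
\begin{aligned}
\mathscr L(u,\zeta)&=\big(u_t+Au-P(c\zeta),\ -\zeta_t+A\zeta-\mu P(1_{\mathcal O_d}u)\big),\\
\mathscr L^*(\varphi_1,\varphi_2)&=\big(-\partial_t\varphi_1+A\varphi_1-\mu P(1_{\mathcal O_d}\varphi_2),\ \partial_t\varphi_2+A\varphi_2-P(c\varphi_1)\big).
\end{aligned}
$$

**Lemma 3.2.** *Let $\eta=10^{-3}$. There is a weight $\rho_0=\exp(s_1/(\tau-t)^4)$, $s_1>0$, such that for all $\varphi\in\mathcal E^2$ with $\varphi_2(0)=0$,*
$$\|\rho_0^{-1-\eta}\varphi\|_{\mathcal E}\le C\|\rho_0^{-1}\mathscr L^*\varphi\|_{L^2(Q_\tau)}+C\|\rho_0^{-1}\varphi\|_{L^2(B\times(\tau/2,\tau))}. \tag{3.1}$$

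*Proof.* Apply Lemma 3.1 to $\varphi_1$ and $\varphi_2$ on $I=(\tau/2,\tau)$, with $\eta/4$ in place of $\eta$. For large $s$ the coupling terms are absorbed, whatever the sizes of $\mu$ and $c$. Fix such an $s$, and choose $s_1<s\min\beta$ with $(1+\eta/2)s_1\ge s\max\beta$. The right-hand side of (3.1) then bounds $\rho_0^{-1-\eta/2}\varphi$ in $L^2(\Omega\times(5\tau/8,\tau))$.

Let $\nu(t)$ be a cutoff equal to $1$ before $5\tau/8$ and to $0$ after $3\tau/4$. The energy estimates in $L^2(Q_{3\tau/4})$ give
$$\|\nu\varphi_1\|\le\tau\big(\mu\|\varphi_2\|+\|\mathscr L^*\varphi\|+\|\nu'\varphi_1\|\big),\qquad \|\varphi_2\|\le\tau\big(\|c\|_\infty\|\varphi_1\|+\|\mathscr L^*\varphi\|\big).$$
Since $\mu\|c\|_\infty\tau^2\le1/2$, the bound extends to $Q_\tau$. Maximal regularity for $\rho_0^{-1-\eta}\varphi$ now gives (3.1). ∎

### 3.2. Null controllability of the linear system with two controls

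Put $m(t)=\kappa/\rho_0(t)$, where $\kappa\in(0,1)$ will be small. We write $g=O(m^a)$ in a space if $m^{-a}g$ is bounded there uniformly in $\kappa$. Differentiating a power of $m$ costs only a power of $(\tau-t)^{-1}$, which is $O(m^{-a})$ for every $a>0$.

Let $\mathcal F$ be the Banach space of pairs $f=(f_1,f_2)$ with finite norm
$$\|f\|_{\mathcal F}=\|m^{-3/4}f\|_{L^2(Q_\tau)}+\sup\Big\{\Big|\iint_{Q_\tau} f\cdot\varphi\Big|:\ \varphi\in H^1(Q_\tau),\ \|m^{1+\eta}\varphi\|_{H^1(Q_\tau)}\le1\Big\}.$$

**Lemma 3.3.** *There is a linear map $f\mapsto(u,\zeta,k)$ on $\mathcal F$, with $k=(k_1,k_2)$ supported in $\overline B\times[\tau/2,\tau]$, such that*
$$\mathscr L(u,\zeta)=P(f+k),\qquad u(0)=u(\tau)=\zeta(\tau)=0 .$$
*If $\|f\|_{\mathcal F}\le1$, then $k=O(m)$ in $L^2$ and $u,\zeta=O(m^{3/4})$ in $\mathcal E$.*

*Proof.* Since $\mathcal E\subset H^1(Q_\tau)$, the functional $\varphi\mapsto\iint f\cdot\varphi$ is bounded by $C\kappa\|f\|_{\mathcal F}$ times the right-hand side of (3.1). The Riesz theorem gives $u,\zeta,k=O(m)$ in $L^2$, depending linearly on $f$, such that
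$$\iint(u,\zeta)\cdot\mathscr L^*\varphi=\iint(f+k)\cdot\varphi$$
for all $\varphi\in\mathcal E^2$ with $\varphi_2(0)=0$. This is the system with its three conditions in time, in the sense of transposition. The bound in $\mathcal E$ follows from maximal regularity for $m^{-3/4}u$ and $m^{-3/4}\zeta$. ∎

### 3.3. Proof of Proposition 3.1

Let $f$ belong to the complex unit ball of $\mathcal F$, and let $(u,\zeta,k)$ be given by Lemma 3.3.

**Step 1. Smoothing the fictitious control.** With a standard mollifier $\phi_a$ of radius $a$ in $\mathbb R^{N+1}$, put
$$\tilde k(x,t)=\iint\phi_{m(t')^{0.01}}(x-x',t-t')\,k_2(x',t')\,dx'dt'.$$
For small $\kappa$, the weight $m$ varies by a bounded factor on each ball of mollification, and $\tilde k$ vanishes outside $B_1\times(\tau/3,\tau)$. We have $\tilde k=O(m)$ in $L^2$. The derivatives of $\tilde k$ of order at most five are $O(m^{0.93})$ in $L^\infty$. Finally,
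$$\Big|\iint(\tilde k-k_2)\cdot\varphi\Big|\le C\|m^{1.01}\nabla_{x,t}\varphi\|_{L^2}.$$
Hence $\|\tilde k-k_2\|_{\mathcal F}\to0$ as $\kappa\to0$.

**Step 2. Producing it by oscillations.** For $i\ne i'$ and a scalar function $g$, let $u[g]=\partial_ig\,\mathbf e_{i'}-\partial_{i'}g\,\mathbf e_i$. Then
$$g\,\mathbf e_i=\big(\nabla(x_i\mathbf e_{i'})\big)^Tu[x_ig]-\big(\nabla(\tfrac12x_i^2\mathbf e_{i'})\big)^Tu[g].$$
It follows that $\tilde k=\sum_{j=1}^{2N}(\nabla v_j)^Tu_j$, where the fields $v_j\in C^\infty_{c,\sigma}(\omega)$ are fixed and polynomial in $B_1$. The $u_j$ are solenoidal, linear in $\tilde k$ and supported in $\operatorname{supp}\tilde k$. Their derivatives of order at most four are $O(m^{0.93})$.

Let $\nu(t)$ vanish before $\tau/4$ and equal $1$ after $\tau/3$, and let $\vartheta(t)=\int_0^tm^{-0.2}$. Define
$$
\begin{aligned}
z'&=\sum_j\Big(\nu\,m^{0.6}v_j\cos j\vartheta-\frac\mu j\,m^{-0.4}u_j\sin j\vartheta\Big),\\
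y'&=-\frac1\mu\Big(z'_t+\Delta z'+\frac12\sum_j[u_j,v_j]\Big).
\end{aligned}
$$
These fields are solenoidal and supported in $\omega$. The coefficients of $z'$ are $O(m^{0.52})$, together with their derivatives of order at most four. So, in $L^\infty$, the fields $z'_t$, $y'$, $\nabla y'$, $\nabla^2y'$ are $O(m^{0.32})$, and $y'_t=O(m^{0.12})$.

The leading part of $-2(Dz')y'$ is $2\mu^{-1}m^{-0.2}(Dz')\partial_\vartheta z'$. Its mean in $\vartheta$ is
$$-\sum_j\big((Dv_j)u_j-(Du_j)v_j\big)=-\tilde k-\frac12\sum_j\big([u_j,v_j]-\nabla(u_j\cdot v_j)\big).$$
Therefore
$$\mathsf r:=-2(Dz')y'+\tilde k+\frac12\sum_j\big([u_j,v_j]-\nabla(u_j\cdot v_j)\big)=\sum_{0<|j|\le4N}e^{ij\vartheta}\,\mathsf r_j+O(m^{1.04}),$$
with $\mathsf r_j=O(m^{0.84})$ and $\partial_t\mathsf r_j=O(m^{0.83})$. One integration by parts in time gains the factor $m^{0.2}$ and gives
$$\Big|\iint\mathsf r\cdot\varphi\Big|\le C\|m^{1.03}\varphi\|_{L^2}+C\|m^{1.03}\varphi_t\|_{L^2}.$$
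Hence $\|\mathsf r\|_{\mathcal F}\to0$ as $\kappa\to0$.

**Step 3. The fixed point.** Let $\hat y$ be the unforced solution starting from $y_*$. For small $y_*$ it satisfies $\|\hat y\|_4+t^{1/2}\|\nabla\hat y\|_4\le C\|y_*\|_4$. Put $y^0=\nu_0\hat y$, where $\nu_0=1$ near $0$ and $\nu_0=0$ after $\tau/4$. Set
$$y=y^0+u+y',\qquad z=\zeta+z',$$
$$h=k_1+y'_t-\Delta y'+\operatorname{div}(y'\otimes y'+u\odot y')-cz'.$$
The control $h$ is supported in $\omega$, and $y(0)=y_*$, $y(\tau)=z(\tau)=0$. Since $\omega\subset\mathcal O_d$, substitution shows that (1.2) holds as soon as $f=\Psi(f)$, where
$$
\begin{aligned}
\Psi_1&=-\nu_0'\hat y-(\nu_0^2-\nu_0)(\hat y\cdot\nabla)\hat y-\operatorname{div}(y^0\odot u+u\otimes u),\\
\Psi_2&=\tilde k-k_2-\mathsf r+2(D\zeta)y+2(Dz')u+\mu1_{\mathcal O_d}(y^0-y_d).
\end{aligned}
$$

The products $(u\cdot\nabla)u$, $(D\zeta)u$, $(D\zeta)y'$ and $(Dz')u$ are $O(m^{1.07})$ in $L^2$. So they tend to zero in $\mathcal F$ as $\kappa\to0$. The terms containing $\hat y$ or $y_d$ are bounded in $\mathcal F$ by $C_\kappa(\|y_*\|_4+\|\rho_0^2y_d\|_{L^2})$. For $(u\cdot\nabla)y^0$ this uses $\|u(t)\|_4\le Ct^{1/8}\|u\|_{\mathcal E}$.

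Choose $\kappa$ small, then $r$ small, and let $\rho_\tau$ be a large multiple of $\rho_0^2$. The polynomial map $\Psi$ then sends the unit ball of $\mathcal F$ into the ball of radius $1/8$. By Cauchy's inequality it is a contraction on the ball of radius $1/2$. Its fixed point is holomorphic in $y_*$, and real for real $y_*$. Finally, $\|h\|_{L^2}+\|z\|_{\mathcal E}\le C\kappa^{0.12}\le\varepsilon_1$. ∎

## 4. Proof of the main result

For $f=\psi+v\chi_{\mathcal O}$, the first term of $J_r$ is
$$\Phi(f)=\frac\mu2\int_0^T\!\!\int_{\mathcal O_d}(y-y_d)\cdot(y-y_d).$$
This formula is holomorphic in $f$ wherever the solution exists. Put
$$\varepsilon_0=\tfrac14\min(\gamma^2,\ell^2)\min(1,R),$$
and fix $\varepsilon_1\in(0,1]$ with $\|c\|_\infty\varepsilon_1\le R$.

**The final interval.** For all large integers $k$, Proposition 3.1 applies on $(T_k,T)$, where $T_k=T-1/k$, and gives a weight $\rho_k$. Define
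$$\rho=1+\sum_k\rho_k1_{[T_k,T)} .$$
The sum is locally finite on $[0,T)$ and does not depend on $y_0$ or $y_d$.

Let $\rho y_d\in L^2$. Split $f=(f^-,f^+)$ and $\Phi=\Phi^-+\Phi^+$ at the time $T_k$. By (S1), we can fix $k$ so large that:

- $\rho_ky_d$ has $L^2$ norm at most $1$ on $(T_k,T)$;
- if $\|y(T_k)\|_4\le1$ and the total complex force on $(T_k,T)$ has $L^2$ norm at most $2R+2$, then the solution exists up to $T$ and $|\Phi^+|\le\varepsilon_0/2$.

Let $r\le1$ be the corresponding radius in Proposition 3.1, and let $z_*(y_*)=z(T_k)\in H$ be the value of the adjoint state constructed there. The map $z_*$ is bounded and holomorphic for $\|y_*\|_4<r$.

**The first interval.** Apply Proposition 2.3 on $(0,T_k)$, with $\mathcal K=\{y_0\}$, radius $2R+1$ and $\varepsilon<r$. This defines $h$ on $(0,T_k)$. On the complex ball of radius $2R+1$, the state $y_*(f^-)=y(T_k)$ has norm at most $\varepsilon$, and $\Phi^-$ differs from a constant by at most $\mu(1+\|y_d\|_{L^2})\varepsilon$. We take $\varepsilon$ so small that this is at most $\varepsilon_0/2$.

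By Cauchy's inequality, the holomorphic map
$$Z(f^-)=\nabla\Phi^-(f^-)+y_*'(f^-)^T\,z_*\big(y_*(f^-)\big)$$
is $O(\varepsilon)$ in $L^2$ on the ball of radius $2R$. For small $\varepsilon$, the map $cZ$ is therefore a contraction of the ball of radius $R$. Let $\bar f^-$ be its fixed point, which is real.

On $(T_k,T)$, let $(h,y,z)$ be given by Proposition 3.1 for the datum $y_*(\bar f^-)$. The leader $h$ is now fixed on all of $(0,T)$.

**The saddle point.** With this leader, the solution exists on $[0,T]$ for every complex $f$ of norm at most $2R+1$. This proves assertion 1. On that ball, $\Phi$ differs from a constant by at most $\varepsilon_0$. Hence, for $\|f\|_{L^2}\le2R$,

$$\|\nabla\Phi(f)\|_{L^2}\le\varepsilon_0,\qquad|\Phi''(f)(g,g)|\le2\varepsilon_0\|g\|_{L^2}^2. \tag{4.1}$$

Since $2\varepsilon_0<\min(\gamma^2,\ell^2)$ and $\chi_{\mathcal O}^2\le\chi_{\mathcal O}$, the functional $J_r$ is strictly concave in $\psi$ and strictly convex in $v$ on $\mathcal A_R$.

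Extend $z$ to $(0,T_k)$ by $Z(\bar f^-)$, and put $\bar f=cz$, so that $\|\bar f\|_{L^2}\le2R$. By construction, the solution associated with $\bar f$ is the trajectory of Proposition 3.1 on $(T_k,T)$. It therefore vanishes at $T$.

By the second equation of (1.2), the gradients of $\Phi^+$ with respect to $y(T_k)$ and $f^+$ along this trajectory are $z_*$ and $z$. The chain rule gives $\nabla\Phi(\bar f)=z$ on $(0,T)$. Thus $z$ is the adjoint state, and (1.2) holds on the whole interval.

Set $\bar\psi=\gamma^{-2}z$ and $\bar v=-\ell^{-2}z|_{\mathcal O}$. Then $\bar\psi+\bar v\chi_{\mathcal O}=\bar f$, and by (4.1) both fields have norm at most $R/4$. The partial gradients of $J_r$ at this point are
$$z-\gamma^2\bar\psi=0,\qquad\chi_{\mathcal O}(z+\ell^2\bar v)=0 .$$
A critical point of a strictly concave–convex functional is its unique saddle point. This proves assertions 2 and 3 of Theorem 1.1. ∎

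## 5. Conclusion and open problems

On bounded sets of followers and disturbances, robust Stackelberg null controllability of the Navier–Stokes system needs neither a small initial velocity nor large parameters $\gamma,\ell$. The convection term allows the leader to create the saddle point. We leave the following questions open.

- Our leader depends on $R$, and Remark 1.2 excludes unbounded disturbances for small $\gamma$. Can one take $R=\infty$ for all $\gamma$ above a threshold independent of $y_0$?
- The proof gives no usable bound on $h$. How fast must its norm grow as $\varepsilon\to0$ in Theorem 1.2?
- The weight $\rho$ is not explicit. What decay of $y_d$ at $t=T$ is actually needed?

## 6. Appendix: some technical results

The first lemma is a variant of [16, Lemmas 2.2 and 2.3].

**Lemma 6.1.** *Let $B\subset\omega$ be a ball.*

*(a) The traces on $\Gamma$ of the fields of $\mathcal W_B$ are $C^\infty$-dense among the surface gradients $\nabla_\Gamma p$. The traces of the fields $P\operatorname{div}\sigma$, with $\sigma\in C_c^\infty(B)$ symmetric, are dense among those with $\int_\Gamma pn=0$.*

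*(b) The flows of the fields of $\mathcal W_B$ generate a group which acts transitively on $\Omega$.*

*Proof.* For $k\in C_c^\infty(B)^N$ we have $Pk=k-\nabla p$, with $p(x)=\int G(x,x')\operatorname{div}k(x')\,dx'$.

(a) Let a distribution $\Theta$ on $\Gamma$ annihilate the constants. The function $u(x')=\langle\Theta,G(\cdot,x')\rangle$ is harmonic and has Neumann datum $-\Theta$. If $\Theta$ annihilates all the traces $p|_\Gamma$, then $\nabla u=0$ in $B$, hence in $\Omega$, and $\Theta=0$. If it annihilates those with $k=\operatorname{div}\sigma$, then $\nabla^2u=0$, so $\Theta=b\cdot n$ for a constant vector $b$. The Hahn–Banach theorem gives both statements.

(b) Fix $x\in\Omega$, and suppose that $b\cdot W(x)=0$ for all $W\in\mathcal W_B$. Then $x'\mapsto b\cdot\nabla_xG(x,x')$ is constant on a ball away from $x$, and so on $\Omega\setminus\{x\}$. Its singularity at $x$ forces $b=0$. The vectors $W(x)$ thus span $\mathbb R^N$, so all orbits are open. Since $\Omega$ is connected, there is only one. ∎

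For a tangent field $Z$ on $\Gamma$, Rayleigh's streaming velocity is

$$\mathfrak s(Z)=-\tfrac14\big((Z\cdot\nabla)Z\big)_{\tan}-\tfrac12(\operatorname{div}_\Gamma Z)Z. \tag{6.1}$$

The next lemma is a one-frequency version of the boundary layer construction of [16]. We include the proof, since we need it with an arbitrary background $U'$.

**Lemma 6.2.** *Let $Z\in\mathcal W$, let $S\in\mathcal U$ have trace $\mathfrak s(Z|_\Gamma)$, and let $\theta\in C_c^\infty(0,\tau)$. Put $\vartheta=t/\delta^2$. For small $\delta$ there are real smooth solenoidal fields*
$$Y_\delta=\delta^{-1}\theta\cos\vartheta\,Z+G_\delta+\Lambda_\delta,$$
*vanishing for $t\notin\operatorname{supp}\theta$, with the following properties.*

*(a) $\theta^2S+Y_\delta=0$ on $\Gamma$.*

*(b) $G_\delta\rightharpoonup0$ weakly-$*$ in $L^\infty$. With $C_0=C_\theta\|Z\|_{C^3}$,*
$$|G_\delta|\le C_0+C\delta,\qquad|\Lambda_\delta|\le(C_0\delta^{-1}+C)e^{-d/(4\delta)} .$$

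*(c) For every $U'\in C_c^\infty(0,\tau;\mathcal U)$ we have, up to a gradient,*
$$\mathcal N(U'+Y_\delta)=\mathcal N(U')+k_\delta+(\operatorname{curl}U')\big(\delta^{-1}\theta\cos\vartheta\,Z+G_\delta\big)+r_\delta .$$
*Here $k_\delta\in C_c^\infty(\omega\times(0,\tau))^N$, $|r_\delta|\le C\delta^{-1}e^{-d/(4\delta)}$, and both vanish for $t\notin\operatorname{supp}\theta$.*

*Proof.* In a collar of $\Gamma$ put $\nu=\nabla d$. We use profiles $a(t,\vartheta,x,s)$ which are supported in the collar and decay exponentially in $s\ge0$. They are evaluated at $s=d/\delta$. If $a\cdot\nu=0$, put $Ia=\int_s^\infty a$ and
$$\mathcal La=\delta\operatorname{div}(\nu\otimes Ia-Ia\otimes\nu)=a+\delta a^\sharp,\qquad a^\sharp=\operatorname{div}_x(\nu\otimes Ia-Ia\otimes\nu).$$
The field $\mathcal La$ is solenoidal, and $a^\sharp\cdot\nu=\operatorname{div}_\Gamma Ia$ for $x\in\Gamma$. If $a=(1-s)e^{-s}a_0$, then $Ia$ and $a^\sharp$ vanish at $s=0$, so $\mathcal La$ has trace $a_0$. With $\delta=1$, this gives a continuous linear extension of smooth tangent fields on $\Gamma$ to $\mathcal U$.

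Let $Z_{\tan}$ be the tangential part of $Z$, cut off in the collar. Put
$$\varkappa=e^{i\pi/4},\qquad\beta=-\operatorname{Re}e^{i\vartheta-\varkappa s},\qquad a=\theta\beta Z_{\tan}.$$
Then $a_\vartheta=a_{ss}$, and $a=-\theta\cos\vartheta\,Z$ on the wall. We take
$$G_\delta=\nabla q_1+\delta\nabla q_2,\qquad\Lambda_\delta=\delta^{-1}\mathcal La+\mathcal Lb+\delta\mathcal Le,$$
with $q_1,q_2$ harmonic and $e=(1-s)e^{-s}e_0$. Property (a) amounts to

$$a^\sharp+\nabla q_1+\theta^2S+b=0,\qquad b^\sharp+\nabla q_2+e_0=0\qquad(x\in\Gamma,\ s=0). \tag{6.2}$$

The normal components are Neumann conditions for $q_1$ and $q_2$. They are solvable, because the data are surface divergences. The function $q_1$ is linear in $Z$ and has zero mean in $\vartheta$. The tangential components prescribe $b|_{s=0}$ and $e_0$. It remains to choose $b$ for $s>0$.

The outer field $\delta^{-1}\theta\cos\vartheta\,Z+G_\delta$ is a gradient plus a field compactly supported in $\omega$. Hence the terms of $\mathcal N(U'+Y_\delta)$ which do not contain $\Lambda_\delta$ are, up to a gradient, the first three terms in (c).

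Among the other terms, those of order $\delta^{-3}$ cancel. We have $U'\cdot\nu=O(d)$ and $Z\cdot\nu=-d\operatorname{div}_\Gamma Z+O(d^2)$. Evaluating the coefficients at the nearest point of $\Gamma$ costs a factor $O(\delta s)$. The terms of order $\delta^{-2}$ are thus $b_\vartheta-b_{ss}+\mathsf F$, where
$$\mathsf F=\mathsf F_1+\theta^2(2\beta\cos\vartheta+\beta^2)(Z\cdot\nabla)Z-\theta^2\Big(s\cos\vartheta+\int_0^s\beta\Big)\beta_s\,(\operatorname{div}_\Gamma Z)Z .$$
Here $\mathsf F_1=a^\sharp_\vartheta-a^\sharp_{ss}-2(\nu\cdot\nabla_x)a_s-(\Delta d)a_s$ has zero mean in $\vartheta$. All remaining terms satisfy the bound required of $r_\delta$.

Up to a term with the same bound, the normal part of $\delta^{-2}\mathsf F$ is the gradient of $-\delta^{-1}I(\mathsf F\cdot\nu)$. For the tangential part we solve $b_\vartheta-b_{ss}=-\mathsf F_{\tan}$ mode by mode in $\vartheta$. For the modes $\pm1,\pm2$ there is a decaying solution with any prescribed value at $s=0$. For the mean, denoted $\langle\cdot\rangle$, the only decaying solution has boundary value $\int_0^\infty s\langle\mathsf F_{\tan}\rangle\,ds$.

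A direct computation gives
$$
\begin{aligned}
\langle2\beta\cos\vartheta+\beta^2\rangle&=-\operatorname{Re}e^{-\varkappa s}+\tfrac12e^{-\sqrt2s},\\
\Big\langle\Big(s\cos\vartheta+\int_0^s\beta\Big)\beta_s\Big\rangle&=\tfrac12\operatorname{Re}\big[(\varkappa s-i)e^{-\varkappa s}\big].
\end{aligned}
$$
The integrals of these functions against $s\,ds$ are $1/4$ and $-1/2$. Hence $\langle b\rangle|_{s=0}=-\theta^2\mathfrak s(Z|_\Gamma)$, which is exactly what (6.2) requires. This defines $b$, and then $q_2$ and $e_0$. The bounds in (b) follow from the formulas. ∎
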